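\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\MIBL}{\T^{MIBL}}
\newcommand{\UI}{\T^{BLP-UI}}
\newcommand{\MI}{\T^{MI}}
\newcommand{\GMI}{\T^{\widehat{MI}}}
\newcommand{\DMI}{\T^{D-MI}}
\newcommand{\GDMI}{\T^{\widehat{D-MI}}}

\title{A short proof of the mixed-integer bilevel representability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
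Basu, Ryan and Sankaranarayanan proved that the closures of the sets representable by rational mixed-integer bilevel programs are exactly the finite unions of sets representable by rational mixed-integer programs, and that a continuous lower level suffices to model each such union. We give a short, self-contained proof of their theorem that uses only Fourier--Motzkin elimination and Dickson's lemma. The proof shows that the bilevel feasible region itself, with no auxiliary variables, consists of the mixed-integer solutions of finitely many alternative systems of weak and strict linear inequalities. The algebra of sets on which the original proof rests is recovered as a corollary.
\end{abstract}

\section{Introduction}

A \emph{mixed-integer bilevel linear} (MIBL) program is an optimization problem
\begin{equation}\label{eq:mibl}
\begin{aligned}
\max_{x,y}\ \ & c^\top x+d^\top y\\
\text{s.t.}\ \ & Ax+By\le b,\\
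& y\in\arg\max_{y'}\{f^\top y' : Cx+Dy'\le g,\ y'_i\in\Z \text{ for } i\in\mathcal I_F\},\\
& x_i\in\Z \text{ for } i\in\mathcal I_L,
\end{aligned}
\end{equation}
in which a \emph{leader} selects $x$ and a \emph{follower} responds with an optimal solution $y$ of the inner, or \emph{lower level}, problem. Our subject is the family of sets obtained as linear images of the feasible regions of such programs.

For single-level mixed-integer linear programs (MILPs), this family was determined by Jeroslow and Lowe~\cite{JL}. A new difficulty in the bilevel case is that the feasible region need not be closed~\cite{MB,KQR}. Basu, Ryan and Sankaranarayanan~\cite{BRS} showed that, for rational data, the closures of MIBL-representable sets are the finite unions of MILP-representable sets (Theorem~\ref{thm:main} below).

Their proof compares $f^\top y$ with the follower's value function, for which it invokes Blair's closed formula~\cite{Blair}. The formula leads to sublevel sets of Chv\'atal, Gomory and Jeroslow functions, and from there to complements of projections of mixed-integer sets. The complements are handled with an extension of the Jeroslow--Lowe theorem to strict inequalities, triangulations of cones, Jeroslow's basis theorem for monoids~\cite{Jer}, and lattice cosets. One could replace much of this by Weispfenning's quantifier elimination for mixed real-integer linear arithmetic~\cite{Weis}, but that moves the work into a more general theorem.

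Our proof never takes the complement of a general projection. We start from a point $(x,y)$ that is feasible for the follower and ask whether $y$ admits an improving step. The answer depends only on the slack $s=g-Cx-Dy$, and \emph{this slack is nonnegative}. After the continuous part of the step is eliminated, the question is whether some member of a fixed set of integer vectors lies below a nonnegative vector $Vs$. All negative entries of these integer vectors can be raised to $-1$ without changing the answer, and then Dickson's lemma leaves only finitely many vectors to consider. A second elimination, followed by rounding, deals with closures.

Several ingredients have precedents. Improving directions are used in the bilevel algorithms of Wang and Xu~\cite{WX} and Battista and Ralphs~\cite{BR}. Finite test sets for integer programs go back to Graver~\cite{Graver}, and Dickson's lemma is a standard way to obtain them; see, for instance,~\cite{Thomas}. For mixed-integer programs it is also known that the integer parts of improving steps can be drawn from a finite set; see Hemmecke~\cite{Hem} and also~\cite{CGST,PR}. Section~\ref{ss:finite} proves the form of this fact that we need in a few lines. The work closest to ours is that of Sugishita and Carvalho~\cite[proof of Proposition~3]{SC2}. To study complexity, they use a test set to write the feasible region of a \emph{pure integer} bilevel program as a finite union of sets of integer points in polyhedra. In~\cite{SC1} they treat continuous multilevel programs by projecting and complementing systems of weak and strict inequalities. What we add is a complete elementary proof of the representability theorem, in which both players may have unbounded integer and continuous variables. None of the results just mentioned is assumed.

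Section~\ref{s:defs} fixes terminology and Section~\ref{s:main} states the results. The proof of the representability theorem occupies Sections~\ref{s:cont} and~\ref{s:mixed}. Section~\ref{s:further}, which that proof does not use, derives three corollaries, and Section~\ref{s:concl} contains closing remarks.

\subsection*{Some notation}

We write $[k]=\{1,\dots,k\}$, $\one$ for an all-ones vector and $\cl(S)$ for the closure of $S$. Inequalities, maxima and floors of vectors are componentwise. A \emph{system} $Mv\prec q$ is a finite list of linear inequalities $(Mv)_i\prec_i q_i$, where each $\prec_i$ is either $\le$ (a \emph{weak} row) or $<$ (a \emph{strict} row). Rows of $M$ may be zero. The negation of a weak row is a strict linear inequality, and the negation of a strict row is a weak one. Results of~\cite{BRS} are numbered as in its arXiv version.

\section{Key definitions}\label{s:defs}

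We use the families of sets introduced in~\cite{BRS}.

\begin{Def}[Bilevel sets]
A \emph{MIBL set} is the feasible region of a program~\eqref{eq:mibl}. It is a \emph{BLP-UI set} (integer variables in the upper level only) if the program can be chosen with $\mathcal I_F=\emptyset$. These families are denoted by $\MIBL$ and $\UI$.
\end{Def}

\begin{Def}[Mixed-integer sets]
A \emph{generalized mixed-integer set} consists of the solutions of a system that are integral in some prescribed coordinates. It is a \emph{mixed-integer set} if the system can be chosen with weak rows only. These families are denoted by $\GMI$ and $\MI$, and the families of their finite unions by $\GDMI$ and $\DMI$.
\end{Def}

\begin{Def}[Representability]
For a family $\T$, let $\T_R$ consist of the images of its members under linear maps, and let $\cl(\T)$ consist of the closures of its members. Let $\T(\Q)$ consist of the \emph{rational} members, meaning those that can be described with rational data, and let $\T_R(\Q)$ consist of their images under rational linear maps. The sets in $\MI_R$ are called \emph{MILP-representable}. We write $\U$ and $\U(\Q)$ for the families of finite unions of sets in $\MI_R$ and in $\MI_R(\Q)$, respectively.
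\end{Def}

The empty set is a rational mixed-integer set, so every union may be assumed to have at least one term. If $T$ is the image of a generalized mixed-integer set under a linear map $L$, then appending the weak rows $x\le L(v)$ and $L(v)\le x$ to its system gives a description
\begin{equation}\label{eq:proj}
T=\{x : Gx+Hv\prec\beta \text{ for some } v\in\Z^{p}\times\R^{p'}\}.
\end{equation}
Conversely, every set of this form lies in $\GMI_R$. In this correspondence, MILP-representable sets are those given by weak systems, and the rational families are given by rational systems.

\section{Main results}\label{s:main}

The theorem to be proved is the following.

\begin{theorem}[{Basu, Ryan and Sankaranarayanan \cite[Theorem~21]{BRS}}]\label{thm:main}
For rational data,
\[
\MIBL_R(\Q)\quad\supsetneq\quad\cl\big(\MIBL_R(\Q)\big)\quad=\quad\UI_R(\Q)\quad=\quad\DMI_R(\Q)\quad=\quad\U(\Q).
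\]
For arbitrary real data, $\UI_R=\DMI_R=\U$.
\end{theorem}

The central step is a description of the feasible region in its own variables. It sharpens the inclusion $\MIBL(\Q)\subseteq\GDMI_R(\Q)$ of~\cite{BRS}, which allows a projection.

\begin{theorem}\label{thm:structure}
Every rational MIBL set is a finite union of rational generalized mixed-integer sets; that is, $\MIBL(\Q)\subseteq\GDMI(\Q)$.
\end{theorem}

Two consequences follow quickly. The first characterizes MIBL-representable sets without passing to closures. The second is the main tool of the original proof.

\begin{corollary}\label{cor:exact}
The families $\MIBL_R(\Q)$ and $\GDMI_R(\Q)$ both equal the family of finite unions of sets in $\GMI_R(\Q)$. Each member has a bilevel representation with a single follower variable.
\end{corollary}

\begin{corollary}[{\cite[Theorem~22]{BRS}}]\label{cor:algebra}
For each $n$, the subsets of $\R^n$ that belong to $\GDMI_R(\Q)$ form an algebra of sets.
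\end{corollary}

\section{Representability with a continuous lower level}\label{s:cont}

Here we prove the parts of Theorem~\ref{thm:main} that concern BLP-UI sets. We begin with a classical lemma (cf.~\cite[Section~12.2]{Sch}), and recall its proof because strict rows are allowed.

\begin{lemma}[Fourier--Motzkin elimination]\label{lem:FM}
For every system $\Sigma$ in variables $(v,w)$ there is a system $\Sigma'$ in $v$ alone such that $v$ satisfies $\Sigma'$ if and only if $(v,w)$ satisfies $\Sigma$ for some real vector $w$. Each row of $\Sigma'$ is a nonnegative combination of rows of $\Sigma$. If $\Sigma$ is rational, or has only weak rows, then the same is true of $\Sigma'$.
\end{lemma}

\begin{proof}
By induction we may assume that $w$ is a scalar. Keep the rows in which $w$ does not occur. After positive scaling, each other row is a lower or an upper bound on $w$. For fixed $v$, the half-lines given by the lower bounds are nested, and so are those given by the upper bounds. Hence they all have a common point if and only if each lower bound is compatible with each upper bound. Compatibility is expressed by the sum of the two rows, taken to be strict when at least one of them is strict.
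\end{proof}

Let $S$ be the feasible region of~\eqref{eq:mibl}. Dropping the requirement that $y$ be optimal leaves the mixed-integer set
\[
F=\{(x,y): Ax+By\le b,\ \ Cx+Dy\le g,\ \ x_i\in\Z\ (i\in\mathcal I_L),\ \ y_i\in\Z\ (i\in\mathcal I_F)\}\ \supseteq\ S.
\]
The \emph{slack} $s=g-Cx-Dy$ is an affine function of $(x,y)$ that is nonnegative on $F$. The next lemma holds for any $\mathcal I_F$.

\begin{lemma}\label{lem:step}
There is a system $Uh\prec Vs$, rational if the data of~\eqref{eq:mibl} are rational, such that every $(x,y)\in F$ satisfies $Vs\ge0$ and
\[
(x,y)\notin S\quad\Longleftrightarrow\quad Uh\prec Vs\ \text{ for some } h\in\Z^{|\mathcal I_F|}.
\]
\end{lemma}

\begin{proof}
A point $(x,y)\in F$ lies outside $S$ exactly when the follower has a better feasible solution $y+\delta$. Split $\delta$ into its coordinates $h$ in $\mathcal I_F$ and its remaining coordinates $w$. The conditions on $\delta$ are that $h$ be integral and that
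\[
D\delta\le s,\qquad -f^\top\delta<0 .
\]
Regard this as a system in the variables $(s,h,w)$ and eliminate $w$ by Lemma~\ref{lem:FM}. The resulting rows are nonnegative combinations of the displayed rows, so they take the form $Uh\prec Vs$ with $V\ge0$. As $s\ge0$ on $F$, we have $Vs\ge0$ there.
\end{proof}

The last inclusion in the next proof lets the follower compute a minimum, which is a variant of a device in~\cite{BRS}.

\begin{lemma}\label{lem:UI}
We have $\UI_R=\DMI_R=\U$ and $\UI_R(\Q)=\DMI_R(\Q)=\U(\Q)$.
\end{lemma}

\begin{proof}
We show that $\UI_R\subseteq\DMI_R\subseteq\U\subseteq\UI_R$. Each construction turns rational data into rational data.

Let $S$ be a MIBL set with $\mathcal I_F=\emptyset$. By Lemma~\ref{lem:step}, a point of $F$ lies in $S$ if and only if some row of $0\prec Vs$ fails. A weak row cannot fail on $F$, so
\begin{equation}\label{eq:UI}
S=\bigcup_{i\,:\ \prec_i\text{ strict}}\{(x,y)\in F:(Vs)_i\le0\}\ \in\ \DMI .
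\end{equation}
Taking linear images gives the first inclusion. The second holds because the image of a union is the union of the images.

For the third, let $T_1,\dots,T_k\subseteq\R^n$ be given as in~\eqref{eq:proj} by weak systems $G^jx+H^jv^j\le\beta^j$. Give the leader the variable $x$, the vectors $v^1,\dots,v^k$ with their integrality requirements, and real numbers $t_1,\dots,t_k$. Impose
\begin{equation}\label{eq:union}
\begin{gathered}
G^jx+H^jv^j\le\beta^j+t_j\one\quad(j\in[k]),\qquad y\le0,\\
y\in\arg\max\{y'\in\R: y'\le t_j\text{ for all }j\in[k]\}.
\end{gathered}
\end{equation}
The follower returns $y=\min_jt_j$. At a feasible point, therefore, $t_j\le0$ for some $j$, and then $x\in T_j$. Conversely, if $x\in T_j$, take a witness $v^j$ and $t_j=y=0$, and for $i\ne j$ take $v^i=0$ and $t_i\ge0$ sufficiently large. So the BLP-UI set~\eqref{eq:union} projects onto $\bigcup_jT_j$.
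\end{proof}

\section{Representability of mixed-integer bilevel sets}\label{s:mixed}

We now allow integer follower variables. Section~\ref{ss:finite} reduces the infinitely many vectors $h$ of Lemma~\ref{lem:step} to finitely many, and Section~\ref{ss:closure} takes closures.

\subsection{Improving step analysis}\label{ss:finite}

\begin{lemma}[Dickson~\cite{Dickson}]\label{lem:dickson}
If $\Phi\subseteq\Z^m$ is bounded below, there is a finite set $\Phi_0\subseteq\Phi$ such that every $a'\in\Phi$ satisfies $a\le a'$ for some $a\in\Phi_0$.
\end{lemma}

\begin{proof}
Otherwise we can successively pick $a^1,a^2,\ldots\in\Phi$ with $a^j\not\le a^k$ whenever $j<k$. An infinite sequence of integers that is bounded below has an infinite nondecreasing subsequence. Applying this to each coordinate in turn gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $S$ be a rational MIBL set. Take the system $Uh\prec Vs$ of Lemma~\ref{lem:step}, with $m$ rows, and clear denominators so that $U$ is integral. On $F$ we have $-\one<Vs$, and hence
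\[
Uh\prec Vs\quad\Longleftrightarrow\quad\max\{Uh,-\one\}\prec Vs .
\]
Apply Lemma~\ref{lem:dickson} to $\Phi=\{\max\{Uh,-\one\}:h\in\Z^{|\mathcal I_F|}\}$. If $a\le a'$ and $a'\prec Vs$, then $a\prec Vs$. So a point of $F$ lies outside $S$ if and only if $a\prec Vs$ for some $a$ in the finite set $\Phi_0$. Equivalently, it lies in $S$ if and only if each $a\in\Phi_0$ violates some row $\rho(a)$:
\[
S=\bigcup_{\rho:\,\Phi_0\to[m]}\big\{(x,y)\in F:\ a_{\rho(a)}\not\prec_{\rho(a)}(Vs)_{\rho(a)}\ \text{ for all }a\in\Phi_0\big\}.
\]
This union is finite, and each term is cut out of $F$ by finitely many rational weak or strict linear inequalities.
\end{proof}

\subsection{Closures}\label{ss:closure}

The second assertion of the next lemma is well known, for instance from~\cite{JL}. We obtain it together with the first.

\begin{lemma}\label{lem:closure}
If $T\in\GMI_R(\Q)$, then $\cl(T)\in\MI_R(\Q)$. Every set in $\MI_R(\Q)$ is closed.
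\end{lemma}

\begin{proof}
Write $T$ as in~\eqref{eq:proj}, eliminate the continuous coordinates of $v$ by Lemma~\ref{lem:FM}, and clear denominators. This gives integral $U,V,e$ with
\begin{equation}\label{eq:fibers}
T=\bigcup_{z\in\Z^p}T_z,\qquad T_z=\{x:Uz\prec Vx+e\}.
\end{equation}
We claim that
\begin{equation}\label{eq:closure}
\cl(T)=\{x: Uz\le Vx+e\ \text{ for some }z\in\Z^p\text{ with }T_z\ne\emptyset\}.
\end{equation}
If $Uz\le Vx+e$ and $x'\in T_z$, then $(1-\lambda)x+\lambda x'\in T_z$ for all $0<\lambda\le1$, so $x\in\cl(T)$. Conversely, let $x\in\cl(T)$. The set $\{x':Vx'+e<\floor{Vx+e}+\one\}$ is an open neighborhood of $x$, so it contains a point $x'$ of some $T_z$. Then
\[
Uz\ \le\ Vx'+e\ <\ \floor{Vx+e}+\one ,
\]
and since $Uz$ is integral, $Uz\le\floor{Vx+e}\le Vx+e$. This proves~\eqref{eq:closure}.

By Lemma~\ref{lem:FM} again, the condition $T_z\ne\emptyset$ is equivalent to a rational system in $z$, which we scale to have integer data. For integral $z$, each of its strict rows $\alpha^\top z<\gamma$ is equivalent to $\alpha^\top z\le\gamma-1$. Thus~\eqref{eq:closure} describes $\cl(T)$ as the projection of a rational mixed-integer set.

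If $T\in\MI_R(\Q)$, then all rows in~\eqref{eq:fibers} can be taken to be weak, and the right-hand side of~\eqref{eq:closure} is $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Lemma~\ref{lem:UI}, it remains to show that $\cl(\MIBL_R(\Q))=\U(\Q)\subsetneq\MIBL_R(\Q)$.

By Theorem~\ref{thm:structure}, a set in $\MIBL_R(\Q)$ is a finite union of sets in $\GMI_R(\Q)$. Closure commutes with finite unions, so its closure lies in $\U(\Q)$ by Lemma~\ref{lem:closure}. Conversely, a set in $\U(\Q)$ lies in $\UI_R(\Q)\subseteq\MIBL_R(\Q)$ by Lemma~\ref{lem:UI}, and it is its own closure by Lemma~\ref{lem:closure}. This proves the equality and the inclusion.

The inclusion is strict because the constraint $y\in\arg\max_{y'}\{-y':y'\ge x,\ y'\in\Z\}$ defines the graph of the ceiling function, which is not closed (cf.~\cite[Example~1.1]{KQR}).
\end{proof}

\section{Further representability results}\label{s:further}

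\subsection{The algebra $\GDMI_R(\Q)$}

With an integer follower variable, the construction~\eqref{eq:union} can also enforce strict rows.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:structure} gives $\MIBL_R(\Q)\subseteq\GDMI_R(\Q)$, and each member of the latter family is a finite union of sets in $\GMI_R(\Q)$. To close the cycle, let $T_1,\dots,T_k$ be given as in~\eqref{eq:proj} by rational systems $G^jx+H^jv^j\prec^j\beta^j$. Let $\sigma^j$ be the $0/1$ vector that marks the strict rows of the $j$th system. Give the leader one more real variable $\eps$ and replace~\eqref{eq:union} by
\begin{gather*}
G^jx+H^jv^j+\eps\sigma^j\le\beta^j+t_j\one,\quad t_j\ge0,\quad t_j\in\Z\quad(j\in[k]),\qquad\eps\le1,\qquad y\le-1,\\
y\in\arg\max\{y'\in\Z:y'\le t_j-\eps\text{ for all }j\in[k]\}.
\end{gather*}
The follower returns $y=\floor{\min_jt_j-\eps}$. So $y\le-1$ holds if and only if $t_j<\eps$ for some $j$, which here means $t_j=0<\eps$ and implies $x\in T_j$. Conversely, if $x\in T_j$, take a witness $v^j$, $t_j=0$, $y=-1$ and $\eps>0$ sufficiently small, and for $i\ne j$ take $v^i=0$ and a sufficiently large integer $t_i$. Hence this rational MIBL set projects onto $\bigcup_jT_j$.
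\end{proof}

A follower can also certify that an integer program is infeasible, and this yields complements.

\begin{proof}[Proof of Corollary~\ref{cor:algebra}]
By Corollary~\ref{cor:exact}, the family consists of the finite unions of sets in $\GMI_R(\Q)$, so it is closed under finite unions. It is closed under finite intersections, since two descriptions~\eqref{eq:proj} can be imposed together with separate auxiliary variables. By De Morgan's law it remains to treat the complement of a single set $T$ of the form~\eqref{eq:fibers}.

Let $r_i(x)$ be the largest integer $\ell$ with $\ell\prec_i(Vx+e)_i$. Then $x\in T$ if and only if $Uz\le r(x)$ has an integral solution $z$. For integral $r$, the equation $r=r(x)$ is a rational system in $(x,r)$: it says that $r_i\prec_i(Vx+e)_i$ and $r_i+1\not\prec_i(Vx+e)_i$ for all $i$. Let $S$ be the rational MIBL set of all $(r,z,t)$ with $r$ integral, $t\ge1$ and
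\[
(z,t)\in\arg\max_{z',t'}\{-t' : Uz'\le r+t'\one,\ t'\ge0,\ (z',t')\in\Z^{p+1}\}.
\]
The follower's problem is feasible and minimizes a nonnegative integer, so it has an optimal solution. The optimal $t$ is at least $1$ exactly when $Uz\le r$ has no integral solution. Therefore $\R^n\setminus T$ is the projection onto $x$ of $\{(x,r,z,t): r=r(x),\ (r,z,t)\in S\}$, and this set lies in $\GDMI(\Q)$ by Theorem~\ref{thm:structure}.
\end{proof}

\subsection{Continuous bilevel sets}

Section~\ref{s:cont} also gives the continuous theorem of~\cite{BRS}. Let $\mathscr P$ be the family of finite unions of polyhedra, and let $\T^{CBL}$ be the family of MIBL sets with $\mathcal I_L=\mathcal I_F=\emptyset$. Let $\T^{LC}$ consist of the \emph{linear complementarity sets} $\{v\ge0: Av\le b,\ Mv+q\ge0,\ v^\top(Mv+q)=0\}$. Let $\T^{PRC}$ consist of the \emph{polyhedral reverse-convex sets} $\{v:Av\le b,\ \varphi_i(v)\ge0\text{ for }i\in[k]\}$, where each $\varphi_i$ is a maximum of finitely many affine functions.

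\begin{corollary}[{\cite[Theorem~17]{BRS}}]
We have $\T^{CBL}_R=\T^{LC}_R=\T^{PRC}_R=\T^{PRC}=\mathscr P$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:FM} gives $\mathscr P_R=\mathscr P$. Neither~\eqref{eq:UI} nor~\eqref{eq:union} introduces an integer variable, so $\T^{CBL}_R=\mathscr P$. The sets in $\T^{PRC}$ are those defined by conjunctions of disjunctions of weak linear inequalities, so $\T^{PRC}=\mathscr P$ by the distributive laws. Choosing for each $i$ which of $v_i$ and $(Mv+q)_i$ vanishes shows that $\T^{LC}\subseteq\mathscr P$. Finally, $\bigcup_j\{x:G^jx\le\beta^j\}$ is the image under $x=x^+-x^-$ of
\[
\{(x^+,x^-,t,\lambda)\ge0:\ G^j(x^+-x^-)\le\beta^j+t_j\one\text{ for all }j,\ \ \one^\top\lambda=1,\ \ \lambda^\top t=0\},
\]
which is a linear complementarity set with $q=0$ and $M(x^+,x^-,t,\lambda)=(0,0,0,t)$.
\end{proof}

\section{Conclusion}\label{s:concl}

To characterize bilevel representability one does not need the follower's optimal value for every right-hand side. It is enough to decide whether a given feasible response can be improved, and finitely many linear inequalities in the slack decide this. Rationality enters the proof of Theorem~\ref{thm:main} only when denominators are cleared after an elimination. Dickson's lemma gives no bound on the number or size of the inequalities, so the argument makes no claim about complexity. For that purpose, quantitative test sets such as those used in~\cite{SC2} are the natural tool.

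\end{document}
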